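# ON THE NUMBER OF INNER STEPS NEEDED FOR GLOBAL CONVERGENCE OF DAMPED NEWTON-HSS METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton-HSS method is locally convergent for any number $l$ of inner Hermitian and skew-Hermitian splitting (HSS) steps. We determine for which $l$ sufficiently small damping factors make it globally convergent on all real systems whose Jacobian matrices have symmetric parts with eigenvalues in a given interval $(m,M)$, $m>0$. For every shift $\alpha>0$ we give an explicit condition that is sufficient in all dimensions and necessary in dimensions $n\ge\max\{4,l+1\}$. For $\alpha=\sqrt{mM}$ it is necessary already for $n\ge4$, and it asks for $\frac14\sqrt\kappa\ln(\kappa/4)+\mathcal O(1)$ inner steps, where $\kappa=M/m$. For this shift and $n\ge l+4$, if $l$ is below the threshold by a suitable constant multiple of $\sqrt\kappa$, then there is a smooth system on which every sequence of positive damping factors fails from an open set of initial guesses. For the same shift and $n\ge l+1$, the threshold also decides whether $l$ steps of HSS-preconditioned GMRES can stagnate completely.

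*Mathematics subject classification:* 65H10, 65F10.

*Key words:* Systems of nonlinear equations, HSS iteration method, Damped Newton method, Global convergence, Strong monotonicity.

## 1. Introduction

When the Newton equations of a large nonlinear system are solved iteratively, one must decide how many inner steps to take and how strongly to damp the outer step. This paper asks how far damping can make up for a short inner iteration.

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and consider the system

$$F(x)=0. \tag{1.1}$$

We assume that, for every $x$, the eigenvalues of the symmetric part of $F'(x)$ lie in an interval $(m,M)$ with $0<m<M$, and we write $\kappa=M/m$. No bound is imposed on the skew-symmetric part.

For such systems the damped Newton method is globally convergent, and the HSS iteration of Bai, Golub and Ng [2] converges on each Newton equation for every shift $\alpha>0$. Bai and Guo [3] combined the two iterations and proved local convergence for arbitrary numbers of inner steps; see [1, 9, 14] for semilocal results and variants. In [3, Section 5.2] they also proposed a damped Newton-HSS method. Global convergence with backtracking was studied by Guo and Duff [9], and for multi-step variants by Li and Guo [11]. As in the general theory of Eisenstat and Walker [5], this approach continues the inner iteration until the linear residual passes a test. It gives sufficient conditions, and does not say what happens when the inner iteration is stopped earlier.

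A direction that increases $\|F\|$ need not be a bad direction, since some other merit function may decrease. For gradient mappings one uses the potential; see, e.g., [10]. For affine $F$, the damped Newton-HSS method with damping factors in $(0,1]$ reduces a weighted norm of the error for every number of inner steps, although the residual may grow. One might therefore expect enough damping to give global convergence for every number $l$ of inner steps.

In this paper we show that this is false, and we find the exact condition. For $\alpha=\sqrt{mM}$ and $n\ge4$, sufficiently small damping factors give global convergence on all the systems above if and only if

$$\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{l}\frac{\kappa+1}{2\sqrt\kappa}\le1. \tag{1.2}$$

Theorem 3.1 gives the corresponding condition for every shift when $n\ge\max\{4,l+1\}$. That about $\frac14\sqrt\kappa\ln\kappa$ steps suffice can be deduced from [2, 5]. The new points are the exact threshold and, above all, its necessity, which shows that no other merit function can improve it. Theorem 4.1 shows further that, once the left-hand side of (1.2) exceeds an absolute constant and $n\ge l+4$, there is a system that defeats every choice of positive damping factors.

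Counterexamples built around a symmetric orbit have been used by Mascarenhas [12] for the BFGS and Gauss-Newton methods, and by Goujaud, Taylor and Dieuleveut [7] for the heavy-ball method. Escape to infinity despite stable linearizations is familiar from the Markus-Yamabe problem [4], and altering a derivative along an orbit is the idea of Franks' lemma [6]. We use these ideas to turn a single direction of residual ascent into an attracting unbounded orbit.

## 2. The Damped Newton-HSS Methods

We use the Euclidean inner product and norm. For $A\in\mathbb R^{n\times n}$, let $H=\frac12(A+A^T)$ and $S=\frac12(A-A^T)$. Denote by $\mathcal A_n$ the set of matrices $A$ for which all eigenvalues of $H$ lie in $(m,M)$. This set is open, convex and invariant under orthogonal similarity.

Denote by $\mathcal F_n$ the class of $C^1$ mappings $F:\mathbb R^n\to\mathbb R^n$ with $F'(x)\in\mathcal A_n$ for all $x$. Each $F\in\mathcal F_n$ is strongly monotone, so it has a unique zero $x_\star$, and $\|F(x)\|\ge m\|x-x_\star\|$; see [13]. We call $F$ *smooth* if it is $C^\infty$ and both $F'$ and $F''$ are bounded.

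**The Damped Newton-HSS Method** [3]. Choose $x^{(0)}$, a shift $\alpha>0$, positive reals $t_k$ and positive integers $l_k$. For $k=0,1,2,\ldots$, split $F'(x^{(k)})=H+S$ and proceed as follows.

(a) Start from $s^{(k,0)}=0$.

(b) For $\ell=0,\ldots,l_k-1$, solve

$$\begin{cases}(\alpha I+H)s^{(k,\ell+\frac12)}=(\alpha I-S)s^{(k,\ell)}-F(x^{(k)}),\\ (\alpha I+S)s^{(k,\ell+1)}=(\alpha I-H)s^{(k,\ell+\frac12)}-F(x^{(k)}).\end{cases}$$

(c) Put $x^{(k+1)}=x^{(k)}+t_ks^{(k,l_k)}$.

When $l_k\equiv l$ we speak of the *$l$-step method*. We call it *globally convergent on $\mathcal F_n$* if, for every $F\in\mathcal F_n$ and every $x^{(0)}$, there is a $\bar t>0$ such that $x^{(k)}\to x_\star$ whenever $0<t_k\le\bar t$ and $\sum t_k=\infty$.

Let $\mu(\lambda)=(\alpha-\lambda)/(\alpha+\lambda)$ and $\sigma=\max\{|\mu(m)|,|\mu(M)|\}\in(0,1)$. Define

$$K=\mu(H),\qquad U=(\alpha I-S)(\alpha I+S)^{-1},\qquad B=\frac1{2\alpha}(\alpha I+H)(\alpha I+S).$$

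Then $U$ is orthogonal and $\|K\|\le\sigma$. Hence, as shown in [2], the HSS iteration matrix

$$T=I-B^{-1}A=(\alpha I+S)^{-1}K(\alpha I-S)$$

has spectral radius at most $\sigma$. The $l$-step method reads $x^{(k+1)}=x^{(k)}+t_ks(x^{(k)})$, where

$$s(x)=-W(F'(x))^{-1}F(x),\qquad W(A)^{-1}=\sum_{j=0}^{l-1}T^jB^{-1}=(I-T^l)A^{-1}. \tag{2.1}$$

Note that $W(OAO^T)=OW(A)O^T$ for orthogonal $O$.

Given $A$, the letters $y,d,v$ will always denote a residual, the resulting direction and its image:

$$y=-W(A)d,\qquad v=Ad=R^ly-y. \tag{2.2}$$

Here

$$R=I-AB^{-1}=(\alpha I+H)KU(\alpha I+H)^{-1}. \tag{2.3}$$

The quantity that governs global convergence is $\omega_l=\sigma^{l-1}\chi$, where $\chi>0$ is defined by

$$\chi^2=\max_{0\le p\le1}\Big(p(\alpha-m)^2+(1-p)(\alpha-M)^2\Big)\left(\frac{p}{(\alpha+m)^2}+\frac{1-p}{(\alpha+M)^2}\right). \tag{2.4}$$

For $\alpha=\sqrt{mM}$ the product in (2.4) equals $\sigma^2(p+(1-p)\kappa)(p+(1-p)/\kappa)$. It is largest at $p=\frac12$, as in the Kantorovich inequality, and $\omega_l$ is then the left-hand side of (1.2).

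The following lemma lets us prescribe $U$ on a subspace.

**Lemma 2.1.** *Let $a_1,\ldots,a_r$ and $b_1,\ldots,b_r$ have the same Gram matrix, and let the vectors $a_j+b_j$ be linearly independent. Then there is a skew-symmetric $S$ such that*

$$(\alpha I+S)(a_j+b_j)=2\alpha a_j,\qquad(\alpha I-S)(a_j+b_j)=2\alpha b_j,$$

*and hence $Ua_j=b_j$, for all $j$.*

*Proof.* Let $P$ be the orthogonal projector onto the span of the $a_j+b_j$. Define $S_1$ by $S_1(a_j+b_j)=\alpha(a_j-b_j)$ and $S_1=S_1P$. Equality of the Gram matrices gives $\langle x,S_1x\rangle=0$ on the range of $P$, so $PS_1$ is skew-symmetric. Take $S=S_1-S_1^T(I-P)$. □

## 3. The Global Convergence Theory

In the necessity statements of this section we assume that

$$n\ge\max\{4,l+1\},\qquad\text{or}\qquad n\ge4\ \text{ and }\ \alpha=\sqrt{mM}. \tag{3.1}$$

We first decide when the direction $d$ can increase the residual.

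**Lemma 3.1.** *For $A\in\mathcal A_n$ and $\|y\|=1$,*

$$\langle y,R^ly\rangle\le\sigma^{l-1}\|(\alpha I-H)y\|\,\|(\alpha I+H)^{-1}y\|<\omega_l. \tag{3.2}$$

*If $\omega_l>1$ and (3.1) holds, then $\langle y,v\rangle>0$ for some $A\in\mathcal A_n$ and some $y$.*

*Proof.* Put $a=(\alpha I-H)y$ and $b=(\alpha I+H)^{-1}y$. By (2.3),

$$\langle y,R^ly\rangle=\langle a,U(KU)^{l-1}b\rangle,$$

which gives the first inequality. Write $\langle y,Hy\rangle=pm+(1-p)M$. On $(m,M)$ the functions $(\alpha-\lambda)^2$ and $(\alpha+\lambda)^{-2}$ lie strictly below their chords. Thus $\|a\|^2$ and $\|b\|^2$ are strictly smaller than the two factors in (2.4), and (3.2) follows.

Now let $\omega_l>1$. On a plane take $H=\operatorname{diag}(m,M)$ and $y=(\sqrt p,\sqrt{1-p})^T$, with $p$ a maximizer in (2.4). Then $\|a\|\|b\|=\chi>1$, whereas $|\langle a,b\rangle|=|\langle y,Ky\rangle|<1$. So $a$ and $b$ are linearly independent.

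Suppose that $n\ge l+1$. On the orthogonal complement of the plane let $H=\lambda I$, where $\lambda\in\{m,M\}$ and $|\mu(\lambda)|=\sigma$. Choose orthonormal vectors $u_1,\ldots,u_{l-1}$ in this complement. Put $u_0=b/\|b\|$ and $u_l=\pm a/\|a\|$, with the sign of $\mu(\lambda)^{l-1}$. Lemma 2.1 provides $S$ with $Uu_j=u_{j+1}$ for $0\le j<l$, and then $\langle y,R^ly\rangle=\omega_l$.

Suppose instead that $\alpha=\sqrt{mM}$ and $n\ge4$. Extend $H$ so that $M$ is a double eigenvalue and all other eigenvalues equal $m$. Then $K=\sigma\Sigma$ with $\Sigma^2=I$ and $\Sigma\in SO(n)$. Choose a plane rotation $V$ such that $V^lb$ is a positive multiple of $\Sigma a$. The choice $U=\Sigma V$ gives $\langle y,R^ly\rangle=\omega_l$. Since $U\in SO(n)$, it is a limit of Cayley transforms of skew-symmetric matrices.

In either case a small perturbation yields $A\in\mathcal A_n$ with $\langle y,v\rangle=\langle y,R^ly\rangle-1>0$. □

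The exact Newton direction $d$ does not change when $A$ is replaced by $A+E$ with $Ed=0$. The truncated direction does change, and we use this to steer the iteration. Call a pair $(A,d)$ *regular* if, for some $\xi\perp d$, the linear mapping

$$Q_\xi:\ w\mapsto W'(A)[w\xi^T]\,d$$

of $\mathbb R^n$ is nonsingular. Here $W'(A)[E]$ is the derivative of $W$ in the direction $E$.

**Lemma 3.2.** *Let $n\ge4$ and let $\Pi$ be a two-dimensional subspace of $\mathbb R^n$. For all $A$ in a dense subset of $\mathcal A_n$, the pair $(A,d)$ is regular for every nonzero $d\in\Pi$.*

*Proof.* With $X=B^{-1}A$ we have $W(A)=B\big(\sum_{j<l}(I-X)^j\big)^{-1}$. This is a rational function of the entries of $A$, defined on $\mathcal A_n$ and near $A=0$. From

$$\Big(\sum_{j<l}(I-X)^j\Big)^{-1}=\frac1lI+\frac{l-1}{2l}X+\frac{l^2-1}{12l}X^2+\mathcal O(\|X\|^3)$$

we obtain the Taylor expansion

$$W(A)=\frac\alpha{2l}I+\frac12A+\frac1{2\alpha l}\Big(HS+\frac{l^2-1}3A^2\Big)+\mathcal O(\|A\|^3). \tag{3.3}$$

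Choose orthonormal vectors $d_1,d_2,\xi_1,\xi_2$ with $d_1,d_2\in\Pi$, and let $S_0=\sum_i(\xi_id_i^T-d_i\xi_i^T)$. For $A=\varepsilon S_0$ and $d\in\Pi$, differentiating (3.3) gives

$$\frac{2\alpha l}{\varepsilon}Q_{\xi_i}=b_l\langle\xi_i,S_0d\rangle I+\frac12\xi_i(S_0d)^T+\mathcal O(\varepsilon),\qquad b_l=\frac12+\frac{l^2-1}3. \tag{3.4}$$

As $\varepsilon\to0$, the determinant of (3.4) tends to $b_l^{n-1}(b_l+\frac12)\langle d_i,d\rangle^n$.

Regard $\det Q_{\xi_1}$ and $\det Q_{\xi_2}$ as binary forms of degree $n$ in $d\in\Pi$. Their resultant is a rational function of $A$. It is nonzero at $A=\varepsilon S_0$ for small $\varepsilon\ne0$, because the two limiting forms have no common nonzero complex root. Hence it is nonzero on a dense subset of $\mathcal A_n$, and on this subset the two determinants never vanish at the same $d\ne0$. □

The next lemma inserts a prescribed Jacobian matrix along an orbit, and also prescribes the derivative of $s$ across the orbit. Let $\Lambda=cI+\Omega$ with $c>0$ and $\Omega$ skew-symmetric, and let $x_o$ be a unit vector. Put

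$$Z=x_o^\perp,\qquad g_\tau=e^{\tau\Lambda},\qquad\Phi(\tau,z)=g_\tau(x_o+z)\quad(z\in Z).$$

Note that $e^{-c\tau}g_\tau$ is orthogonal.

**Lemma 3.3.** *Let $A\in\mathcal A_n$, let $(A,d)$ be regular, and suppose that $\Lambda x_o=d$ and $\Lambda y=v$. Let $F_0\in\mathcal F_n$ be smooth, with $F_0(x_o)=y$ and*

$$F_0(g_\tau x)=g_\tau F_0(x)\quad\text{for all }\tau>-1\text{ and all }x\text{ near }x_o. \tag{3.5}$$

*Then, for every linear mapping $L:Z\to\mathbb R^n$, there is a smooth $F\in\mathcal F_n$ whose direction field (2.1) satisfies*

$$s(\Phi(\tau,z))=g_\tau\big(d+Lz+\mathcal O(\|z\|^2)\big)\quad\text{as }z\to0, \tag{3.6}$$

*uniformly for $\tau\ge0$.*

*Proof.* Since $\langle x_o,d\rangle=c>0$, the mapping $\Phi$ is a local diffeomorphism at $(0,0)$. If $\Phi(\tau,z)=\Phi(\tau',z')$ with $z,z'$ small, then $\Phi(\tau-\tau',z)=\Phi(0,z')$. Comparing norms shows that $\tau-\tau'$ is small, so $(\tau,z)=(\tau',z')$. Hence, for some $\rho_0>0$, $\Phi$ is a diffeomorphism of $\mathbb R\times\{\|z\|<\rho_0\}$ onto an open tube.

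Let $A_0=F_0'(x_o)$ and $E=A-A_0$. Differentiating (3.5) in $\tau$ gives $A_0d=\Lambda y=v$, so $Ed=0$.

Fix a $C^\infty$ function $h:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $0<\rho<\rho_0$ put

$$\psi(\tau)=h(3\tau+3),\qquad\varphi(z)=h\big(\rho\ln(\rho/\|z\|)\big),\qquad\varphi(0)=1.$$

Then $\varphi=1$ near $0$, its support lies in $\|z\|<\rho$, and $\|z\|\|\nabla\varphi(z)\|=\mathcal O(\rho)$. Given a symmetric bilinear mapping $\Gamma:Z\times Z\to\mathbb R^n$, define

$$P_0(z)=\varphi(z)\Big(Ez+\frac12\Gamma(z,z)\Big),\qquad P(\Phi(\tau,z))=\psi(\tau)g_\tau P_0(z).$$

Extend $P$ by zero outside the tube, and set $F=F_0+P$. The support of $P$ is closed in $\mathbb R^n$ and contained in the tube. For $\tau\ge0$ the norm of $P'$ is independent of $\tau$, and that of $P''$ is proportional to $e^{-c\tau}$. Thus $F$ is smooth.

We claim that $F\in\mathcal F_n$ for fixed $\Gamma$ and small $\rho$. At $x=\Phi(\tau,z)$ with $\tau>-1$ and $\|z\|<\rho$, the matrix $J=g_\tau^{-1}P'(x)g_\tau$ satisfies

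$$J|_Z=\psi P_0'(z)=\psi\varphi E|_Z+\mathcal O(\rho),\qquad J(d+\Lambda z)=(\psi'I+\psi\Lambda)P_0(z)=\mathcal O(\rho).$$

Since $Ed=0$ and $d\notin Z$, it follows that $J=\psi\varphi E+\mathcal O(\rho)$. By (3.5), $F'(x)$ is orthogonally similar to

$$F_0'(x_o+z)+J=(1-\psi\varphi)A_0+\psi\varphi A+\mathcal O(\rho).$$

The segment from $A_0$ to $A$ is a compact subset of the open set $\mathcal A_n$, and $F'=F_0'$ at all other points. This proves the claim.

It remains to choose $\Gamma$. We have $F(x_o)=y$ and $F'(x_o)=A$, so $s(x_o)=d$. For $\tau\ge0$ and $x$ near $x_o$ we have $F(g_\tau x)=g_\tau F(x)$, and hence $s(g_\tau x)=g_\tau s(x)$. It therefore suffices to arrange that $s'(x_o)|_Z=L$.

Near $x_o$ the identity $P'(x)\Lambda x=\Lambda P(x)$ holds. Consequently, for $z,z'\in Z$,

$$P''(x_o)[z,z']=\Gamma(z,z'),\qquad P''(x_o)[z,d]=(\Lambda E-E\Lambda)z.$$

Let $\pi$ be the projector onto $Z$ along $d$, and write $\mathcal Q(X)=W'(A)[X]d$. Differentiating $W(F'(x))s(x)=-F(x)$ gives

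$$s'(x_o)z=L_0z-W(A)^{-1}\mathcal Q\big(\Gamma(z,\pi\,\cdot)\big),$$

where $L_0$ depends on neither $\Gamma$ nor $\rho$. With $\xi$ as in the definition of regularity, set

$$Y=Q_\xi^{-1}W(A)(L_0-L),\qquad w=-Q_\xi^{-1}\mathcal Q(Y\pi),$$

$$\Gamma(z,z')=\langle\xi,z'\rangle Yz+\langle\xi,z\rangle Yz'+\langle\xi,z\rangle\langle\xi,z'\rangle w.$$

Because $\xi^T\pi=\xi^T$, we find

$$\mathcal Q\big(\Gamma(z,\pi\,\cdot)\big)=Q_\xi Yz+\langle\xi,z\rangle\big(\mathcal Q(Y\pi)+Q_\xi w\big)=W(A)(L_0-L)z.$$

Hence $s'(x_o)|_Z=L$. We fix this $\Gamma$ and then take $\rho$ small. □

We can now prove the main theorem.

**Theorem 3.1.** *Let $\alpha>0$ and $l\ge1$, and assume (3.1). The $l$-step damped Newton-HSS method is globally convergent on $\mathcal F_n$ if and only if $\omega_l\le1$. More precisely:*

*(i) Let $\omega_l\le1$, with $n$ arbitrary. For every $F\in\mathcal F_n$ and $x^{(0)}$ there are $\bar t,\delta>0$ such that, whenever $l_k\ge l$ and $0<t_k\le\bar t$ for all $k$,*

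$$\|F(x^{(k+1)})\|\le(1-\delta t_k)\|F(x^{(k)})\|.$$

*(ii) Let $\omega_l>1$. There are a smooth $F\in\mathcal F_n$, constants $\bar t,\delta>0$, and a closed set $\mathbb U\not\ni x_\star$ with nonempty interior, with the following property. Whenever $x^{(0)}\in\mathbb U$ and $0<t_k\le\bar t$, the iterates of the $l$-step method stay in $\mathbb U$ and*

$$\|x^{(k)}\|\ge\exp\Big(\delta\sum_{j<k}t_j\Big).$$

*Proof.* (i) The level set $\mathbb L=\{x:\|F(x)\|\le\|F(x^{(0)})\|\}$ is compact. Hence the middle term of (3.2) has a maximum $q<1$ over all $A\in F'(\mathbb L)$ and all unit vectors.

Let $x\in\mathbb L$ and $y=F(x)$, and let $d,v$ result from at least $l$ inner steps. With $C=1+(\alpha+M)/(\alpha+m)$ we have

$$\langle y,v\rangle\le-(1-q)\|y\|^2,\qquad m\|d\|\le\|v\|\le C\|y\|.$$

Since $F'$ is uniformly continuous on bounded sets,

$$\|F(x+td)\|\le\|y+tv\|+o(t)\|y\|\le\big(1-(1-q)t+o(t)\big)\|y\|,$$

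uniformly in $x\in\mathbb L$ and in the number of inner steps. Take $\delta=(1-q)/2$ and $\bar t$ small, and use induction on $k$.

(ii) By Lemma 3.1 there are $A\in\mathcal A_n$ and $d$ such that

$$c:=\langle y,v\rangle/\|y\|^2>0.$$

By Lemma 3.2 we may perturb $A$, keeping $d$ fixed, so that $(A,d)$ is also regular. Note that $\eta:=\langle d,v\rangle/\|d\|^2$ lies in $(m,M)$.

Identify a four-dimensional subspace containing $y,d,v$ isometrically with the quaternions. On this subspace define

$$A_0x=(vd^{-1})\,x,\qquad\Lambda x=x\,(y^{-1}v).$$

On its orthogonal complement let $A_0=\eta I$ and $\Lambda=cI$. The real parts of $vd^{-1}$ and $y^{-1}v$ are $\eta$ and $c$, so the symmetric parts of $A_0$ and $\Lambda$ are $\eta I$ and $cI$. Left and right multiplications commute, and therefore

$$A_0\Lambda=\Lambda A_0,\qquad A_0d=v,\qquad\Lambda y=v.$$

Scale $y,d,v$ by a common factor so that $x_o=A_0^{-1}y$ is a unit vector. Then $\Lambda x_o=A_0^{-1}v=d$. Apply Lemma 3.3 with $F_0(x)=A_0x$ and $Lz=\Lambda z-z$.

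For $x=\Phi(\tau,z)$ with $\tau\ge0$, and for small $z$ and $t$, (3.6) gives

$$\begin{aligned}x+ts(x)&=g_\tau\big(x_o+z+t\Lambda(x_o+z)-tz+\mathcal O(t\|z\|^2)\big)\\&=g_\tau\big(\Phi(t,(1-t)z)+\mathcal O(t\|z\|^2+t^2)\big).\end{aligned}$$

Thus $x+ts(x)=\Phi(\tau_+,z_+)$, where, for a constant $C_1$ independent of $\tau$,

$$|\tau_+-\tau-t|+\|z_+-(1-t)z\|\le C_1t(\|z\|^2+t).$$

Choose a small $r\in(0,1)$ with $4C_1r\le1$, and let $\bar t=r^2$. If $\|z\|\le r$ and $t\le\bar t$, then $\|z_+\|\le r$ and $\tau_+\ge\tau+t/2$.

Hence the closed set $\mathbb U=\Phi([0,\infty)\times\{\|z\|\le r\})$ is invariant. For small $r$ the field $s$ does not vanish on $\mathbb U$, so $x_\star\notin\mathbb U$. Since $\|\Phi(\tau,z)\|\ge e^{c\tau}$, the estimate holds with $\delta=c/2$. □

**Corollary 3.1.** *For $\alpha=\sqrt{mM}$ and $n\ge4$, the $l$-step method is globally convergent on $\mathcal F_n$ if and only if*

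$$l\ge l_\star(\kappa):=\left\lceil\ln\frac{\kappa+1}{2\sqrt\kappa}\Big/\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right\rceil=\frac{\sqrt\kappa}4\ln\frac\kappa4+\mathcal O(1).$$

The mapping in Theorem 3.1(ii) has a bounded, Lipschitz continuous and uniformly positive definite Jacobian matrix. So the undamped method converges locally for it by [3, Theorem 3.1], and every inner iteration would converge if it were continued.

## 4. Divergence for Arbitrary Damping Factors

The orbit in Theorem 3.1(ii) is a spiral, and a long step might leave the tube around it. We now make the orbit a straight ray. The tube then becomes a convex cone, which no positive step can leave.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $n\ge l+4$ and*

$$\sigma^l\min\{\sqrt\kappa,\ M/\alpha\}\ge C_0. \tag{4.1}$$

*Then there are a smooth $F\in\mathcal F_n$, a constant $\delta>0$, and a closed convex set $\mathbb U\not\ni x_\star$ with nonempty interior, such that for every $x^{(0)}\in\mathbb U$ and every sequence $t_k>0$ the iterates of the $l$-step method stay in $\mathbb U$ and*

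$$\|x^{(k)}\|\ge\prod_{j<k}(1+\delta t_j).$$

*Proof.* Write $\eta=\langle d,v\rangle/\|d\|^2$. We first construct a regular pair $(A,d)$, with $A\in\mathcal A_n$, such that

$$0<\langle y,d\rangle<\|y\|\|d\|,\qquad\|v\|^2<4(\eta-m)(M-\eta)\|d\|^2 \tag{4.2}$$

and

$$\Delta:=\langle y,v\rangle\langle y,d\rangle-\langle d,v\rangle\|y\|^2=0. \tag{4.3}$$

Let $\varepsilon>0$ be a sufficiently small absolute constant, and put $C_0=4/\varepsilon^2$. In this construction all implied constants are absolute.

By (4.1), both $9m$ and $M/4$ lie in $[m,M]$. Let $\lambda=m$ if $\alpha\ge3m$, and $\lambda=9m$ otherwise, so that $|\mu(\lambda)|\ge\frac12$. Put $\lambda_1=\lambda_l=\lambda$, and for $1<j<l$ choose $\lambda_j\in\{m,M\}$ with $|\mu(\lambda_j)|=\sigma$. Define

$$\tilde\theta=\prod_{j=1}^l\mu(\lambda_j),\qquad\theta=|\tilde\theta|,\qquad\beta=\varepsilon\theta M.$$

Then $\sigma^l/4\le\theta<1$, and (4.1) yields

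$$\alpha\le\varepsilon\beta,\qquad m\le\varepsilon\beta\theta=\varepsilon^2\theta^2M. \tag{4.4}$$

Let $H$ have orthonormal eigenvectors $e_0,e_1,e_2,e_3,f_1,\ldots,f_l$ with respective eigenvalues $m,M,M/4,M,\lambda_1,\ldots,\lambda_l$. Let any further eigenvalues equal $M$. The unit vectors $a=(e_1+e_2)/\sqrt2$ and $b=(e_1+2e_2)/\sqrt5$ satisfy

$$\langle a,b\rangle=\frac3{\sqrt{10}},\qquad\langle a,Hb\rangle=\frac{3M}{2\sqrt{10}},\qquad\langle b,Hb\rangle=\frac{2M}5,\qquad\|Hb\|=\frac M2.$$

Put

$$f_0=\gamma e_0+\beta(\alpha I+H)^{-1}a,\qquad f_{l+1}=\operatorname{sign}(\tilde\theta)\,b.$$

The second term of $f_0$ has norm at most $4\varepsilon\theta$, and $\gamma\in(0,1)$ is chosen so that $\|f_0\|=1$.

The vectors $f_0,\ldots,f_{l+1}$ are linearly independent. Both $f_0,\ldots,f_l$ and $f_1,\ldots,f_{l+1}$ are orthonormal systems. Lemma 2.1, applied in $e_3^\perp$, gives a skew-symmetric $S$ with

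$$Se_3=0,\qquad S(f_j+f_{j+1})=\alpha(f_j-f_{j+1})\quad(0\le j\le l).$$

For $A=H+S$ it follows that $T(f_{j-1}+f_j)=\mu(\lambda_j)(f_j+f_{j+1})$ for $1\le j\le l$.

For $\nu\in[0,1]$ take the residual $y=A(f_0+f_1)+\nu\beta e_3$. By (2.1) and (2.2),

$$\begin{aligned}y&=\beta a+\nu\beta e_3+\gamma(\alpha+m)e_0+(\lambda-\alpha)f_1,\\ d&=-(f_0+f_1)+\tilde\theta f_l+\theta b-\nu\varepsilon\theta(1-\mu(M)^l)e_3,\\ v&=-y+\tilde\theta(\alpha+\lambda)f_l+\theta(H-\alpha I)b+\nu\beta\mu(M)^le_3.\end{aligned}$$

Using (4.4), we obtain

$$y=\beta(a+\nu e_3+\mathcal O(\varepsilon)),\qquad v=\theta Hb+\mathcal O(\varepsilon\theta M),\qquad d=d'+\theta(b+\mathcal O(\varepsilon)).$$

Here $d'\in\operatorname{span}\{e_0,f_1,f_l\}$, $\|d'\|\le3$, and $d-d'\in\operatorname{span}\{e_1,e_2,e_3\}$. Moreover,

$$\langle A(f_0+f_1),f_0+f_1\rangle=\langle H(f_0+f_1),f_0+f_1\rangle=\mathcal O(m+\beta^2/M)=\mathcal O(\varepsilon\beta\theta).$$

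Together with $\langle d,v\rangle=\langle d,Hd\rangle$, these relations give, uniformly in $\nu$,

$$\langle y,d\rangle=\beta\theta\Big(\frac3{\sqrt{10}}+\mathcal O(\varepsilon)\Big),\qquad\langle y,v\rangle=\beta\theta M\Big(\frac3{2\sqrt{10}}+\mathcal O(\varepsilon)\Big),$$

$$\langle d,v\rangle=\theta^2M\Big(\frac25+\mathcal O(\varepsilon)\Big),\qquad\|v\|^2=\theta^2M^2\Big(\frac14+\mathcal O(\varepsilon)\Big).$$

Since $\|y\|\ge\beta(1-\mathcal O(\varepsilon))$ and $\|d\|\ge\theta(1-\mathcal O(\varepsilon))$, the first part of (4.2) holds. Also $\eta\le M(\frac25+\mathcal O(\varepsilon))$ and $m\|d\|^2=\mathcal O(\varepsilon^2\theta^2M)$, so

$$4(\eta-m)(M-\eta)\|d\|^2\ge\theta^2M^2\Big(\frac{24}{25}-\mathcal O(\varepsilon)\Big)>\|v\|^2.$$

Finally,

$$\Delta=\beta^2\theta^2M\Big(\frac9{20}-\frac25(1+\nu^2)+\mathcal O(\varepsilon)\Big),$$

which is positive at $\nu=0$ and negative at $\nu=1$.

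As $\nu$ varies, $d$ runs through a compact segment in a two-dimensional subspace. Keep this segment fixed, replace $A$ by a nearby matrix of $\mathcal A_n$ supplied by Lemma 3.2, and recompute $y$ and $v$ from (2.2). All the strict inequalities persist. The intermediate value theorem now gives a regular pair satisfying (4.2) and (4.3).

Next we construct $\Lambda$. Let $c=\langle d,v\rangle/\langle y,d\rangle>0$. Scale $y,d,v$ so that $\|d\|=c$, and put $x_o=d/c$. The vector $w=v-cy$ is orthogonal to $d$ by the choice of $c$, and to $y$ by (4.3). By (4.2), the component $y_\perp$ of $y$ orthogonal to $x_o$ is nonzero. Set

$$\Omega=\frac{wy_\perp^T-y_\perp w^T}{\|y_\perp\|^2},\qquad\Lambda=cI+\Omega.$$

Then $\Omega x_o=0$, $\Lambda x_o=d$ and $\Lambda y=v$.

To construct $F_0$, choose a $C^\infty$ function $\vartheta$ on $\mathbb R$ that is constant for $u\le0$ and equals $c^{-1}\ln u$ for $u\ge e^{-c}/2$. For $\zeta\in\mathbb R$ and $z\in Z$ define

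$$F_0(\zeta x_o+z)=y+\frac1c\int_1^\zeta e^{\vartheta(u)\Omega}v\,du+(m+M-\eta)z.$$

This mapping is smooth. For $\zeta\ge e^{-c}/2$ its first two terms add up to $e^{\vartheta(\zeta)\Lambda}y$, so (3.5) holds and $F_0(x_o)=y$.

Every Jacobian matrix of $F_0$ is orthogonally similar to

$$c^{-1}vx_o^T+(m+M-\eta)(I-x_ox_o^T).$$

In a suitable orthonormal basis, the symmetric part of this matrix is

$$\begin{bmatrix}\eta&q\\q&m+M-\eta\end{bmatrix}\oplus(m+M-\eta)I,\qquad|q|\le\frac{\|v\|}{2\|d\|}.$$

By (4.2), $q^2<(\eta-m)(M-\eta)$, so its eigenvalues lie in $(m,M)$. Hence $F_0\in\mathcal F_n$.

Apply Lemma 3.3 with $L=0$. The convex cone $\mathbb K=\{\zeta x_o+z:\|z\|\le r\zeta\}$ is invariant under $g_\tau$, and

$$\mathbb U:=\{\zeta x_o+z\in\mathbb K:\zeta\ge1\}=\Phi([0,\infty)\times\{\|z\|\le r\}).$$

For $x\in\mathbb U$ we have $\langle x,x_o\rangle=e^{c\tau}$ and, by (3.6), $s(x)=g_\tau(cx_o+\mathcal O(r^2))$. For small $r$ it follows that

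$$s(x)\in\mathbb K,\qquad\langle s(x),x_o\rangle\ge\frac c2\langle x,x_o\rangle.$$

Thus $x_\star\notin\mathbb U$, and $x+ts(x)\in\mathbb U$ for every $t>0$. Each step multiplies $\langle x,x_o\rangle$ by at least $1+ct/2$, which proves the theorem with $\delta=c/2$. □

Theorem 4.1 covers every line search with positive steps, monotone or not, as well as the undamped method. For $\alpha=\sqrt{mM}$, condition (4.1) reads $l\le\ln(\sqrt\kappa/C_0)/\ln(1/\sigma)$, and this bound equals $l_\star(\kappa)-\mathcal O(\sqrt\kappa)$. So, in unrestricted dimension, no rule for choosing positive damping factors can lower the leading term $\frac14\sqrt\kappa\ln\kappa$.

## 5. Remarks

In this section we discuss the size of the threshold, Krylov acceleration, and the order of the two half-steps.

### 5.1. The Size of the Threshold

Table 5.1 lists some values of the formula in Corollary 3.1.

Table 5.1: The Least Number of Inner Steps for $\alpha=\sqrt{mM}$

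| $\kappa$ | $10$ | $10^2$ | $10^3$ | $10^4$ | $10^6$ |
|---|---|---|---|---|---|
| $l_\star(\kappa)$ | 1 | 9 | 44 | 196 | 3108 |

Let $\varpi\approx3.383$ be the real root of $x^3-3x^2-x-1$. By (1.2), one inner step suffices for this shift exactly when $\kappa\le\varpi^2\approx11.44$.

A larger shift removes the restriction on $\kappa$: we have $\omega_1\le1$ for all $m\in(0,M)$ if and only if

$$\alpha\ge M/(\varpi-1)\approx0.42M.$$

Indeed, by the chord argument in Lemma 3.1, $\chi$ does not decrease as $m$ decreases. At $m=0$, with $u=M/\alpha$ and $q=1-p$, the product in (2.4) is

$$\big(1+q((u-1)^2-1)\big)\big(1-q(1-(u+1)^{-2})\big).$$

For $u\le2$ it is at most $1$. For $u>2$ it is concave in $q$, so it is at most $1$ exactly when its derivative at $q=0$ is nonpositive. This means $(u-1)^2+(u+1)^{-2}\le2$, that is, $u+1\le\varpi$.

### 5.2. The Preconditioned Newton-GMRES Method

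The HSS iteration is also used in [3] as a preconditioner for Newton-GMRES. Eigenvalue information alone cannot exclude stagnation of GMRES [8]. On $\mathcal A_n$, stagnation is decided by the same number $l_\star(\kappa)$.

**Theorem 5.1.** *Let $\alpha=\sqrt{mM}$ and $n\ge l+1$. Apply $l$ steps of GMRES, right preconditioned by $B$ and started from zero, to $As=-y$. There exist $A\in\mathcal A_n$ and $y\ne0$ for which the result is $s=0$ if and only if $l<l_\star(\kappa)$.*

*Proof.* The image under $A$ of the search space is spanned by $(I-R)R^jy$, $0\le j<l$. So the result is zero exactly when

$$\langle y,R^jy\rangle=\|y\|^2\qquad(0\le j\le l). \tag{5.1}$$

By (3.2), this is impossible when $\omega_l\le1$.

Let $\omega_l>1$. Shrink $[m,M]$, keeping $mM$ fixed, until $\omega_l=1$. For the rest of the proof $m,M,\kappa,\sigma$ refer to this strictly smaller interval. Take $H=\operatorname{diag}(m,M,m,\ldots,m)$ and $y=(e_1+e_2)/\sqrt2$, where $e_i$ are the coordinate vectors. Then $K=\sigma\Sigma$ with $\Sigma=I-2e_2e_2^T$.

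The vectors $a=(\alpha I+H)y$ and $b=(\alpha I+H)^{-1}y$ satisfy

$$\langle a,b\rangle=1,\qquad\|a\|\|b\|=\frac{\kappa+1}{2\sqrt\kappa}=\sigma^{-l}.$$

The matrix $(\sigma^{|i-j|})_{i,j=0}^l$ is positive definite. We can therefore choose linearly independent $u_0,\ldots,u_l$ with this Gram matrix, $u_0=b/\|b\|$ and $u_l=a/\|a\|$.

The linear functional $u_j\mapsto(-1)^j$ annihilates every $u_j+u_{j+1}$. It does not annihilate $e_2$, which is a multiple of $\sqrt\kappa\,u_l-u_0$. Hence the vectors

$$u_j+\Sigma u_{j+1}=u_j+u_{j+1}-2\langle e_2,u_{j+1}\rangle e_2\qquad(0\le j<l)$$

are linearly independent, and Lemma 2.1 gives $S$ with $Uu_j=\Sigma u_{j+1}$. Then $KUu_j=\sigma u_{j+1}$, and (2.3) gives

$$\langle y,R^jy\rangle=\sigma^{-l}\sigma^j\langle u_l,u_j\rangle=1.$$

This is (5.1). □

Thus, below the threshold, preconditioned Newton-GMRES with $l$ inner steps may never leave its initial guess, even for an affine $F$.

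### 5.3. The Order of the Half-Steps

Interchanging the two half-steps of the HSS iteration does not change the spectrum of its iteration matrix. It does, however, destroy the global convergence guarantee, even for $\kappa$ arbitrarily close to $1$.

**Theorem 5.2.** *Interchange $H$ and $S$ in step (b) of the method. Then the conclusion of Theorem 3.1(ii) holds for all $0<m<M$, $\alpha>0$, $l\ge2$ and $n\ge4$.*

*Proof.* Lemma 3.3 uses only that $W$ is a nonsingular $C^\infty$ function of $A$ that respects orthogonal similarity. It therefore suffices to check Lemma 3.2 and to find a pair with $\langle y,v\rangle>0$.

In (3.3), $HS$ becomes $SH$. In the proof of Lemma 3.2, replace $S_0$ by the symmetric matrix $\sum_i(\xi_id_i^T+d_i\xi_i^T)$. The rank-one term in (3.4) changes sign, and the limiting determinant becomes $b_l^{n-1}(b_l-\frac12)\langle d_i,d\rangle^n$. Since $b_l>\frac12$ for $l\ge2$, the lemma remains valid.

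The residual matrix now satisfies $R^l=(\alpha I+S)(UK)^l(\alpha I+S)^{-1}$. Take $S=\beta(e_1e_2^T-e_2e_1^T)$ and $y=e_3\pm e_1$. As $\beta\to\infty$, we have $U\to\Sigma=\operatorname{diag}(-1,-1,1,\ldots,1)$ and

$$\beta^{-1}\langle y,R^ly\rangle\to\pm\alpha^{-1}\langle e_2,(\Sigma K)^le_3\rangle.$$

Choose $H$ so that $K=\operatorname{diag}(\mu_i)+\varepsilon(e_2e_3^T+e_3e_2^T)$, where $\mu_i\in(\mu(M),\mu(m))$, $|\mu_2|\ne|\mu_3|$, and $\varepsilon\neq0$ is small. Then $A\in\mathcal A_n$ and

$$\langle e_2,(\Sigma K)^le_3\rangle=-\varepsilon\,\frac{\mu_3^l-(-\mu_2)^l}{\mu_3+\mu_2}+\mathcal O(\varepsilon^2)\ne0.$$

With the appropriate sign and large $\beta$ we obtain $\langle y,v\rangle>0$. □

## 6. Conclusions

Under the dimension condition (3.1), the damped Newton-HSS method with $l$ inner steps is globally convergent on $\mathcal F_n$ exactly when $\omega_l\le1$. Equivalently, its direction must be a descent direction for the Euclidean residual for every admissible Jacobian matrix. For the shift $\sqrt{mM}$ this takes about $\frac14\sqrt\kappa\ln\kappa$ inner steps. In unrestricted dimension, neither a cleverer choice of positive damping factors nor right-preconditioned GMRES reduces this leading term. The control of the inner iteration called for in [3, Section 5.2] therefore cannot be replaced by damping.

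These are worst-case results. The mappings in Theorems 3.1(ii) and 4.1 are allowed a nonconstant skew-symmetric part. If that part is constant, as in the convection-diffusion example of [3], the condition $\omega_l\le1$ remains sufficient within $\mathcal F_n$, but we have not shown it to be necessary. The exact threshold for this subclass, and the best constant $C_0$ in Theorem 4.1, remain open.
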